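\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cJ}{\mathcal J}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Mem}{Mem}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Fitting, Overfitting and Memorizing With Sobolev Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kobayashi, Hayase and Kim proposed approximating a probability measure on
$\R^n$, in Monge-Kantorovich $p$-cost, by measures on the image of a map
$f:\R^m\to\R^n$ whose $W^{k,q}$ norm is at most $\ell$. We describe the
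large-budget behavior of this problem for all $m<n$, $k\ge2$ and $kq>m$.

First, the error has order $\ell^{-pm/(k(n-m))}$ for targets with a density.
For targets of dimension $s$ we find the best and the worst possible exponent.
The worst one stops depending on $s$ when $s\ge n-m+m/k$. Second, for every
target, overfitting is controlled at all resolutions by the fraction of the
sample that can be interpolated exactly, and this control is sharp up to a
logarithm. Third, we find the smallest and the largest possible exponent of the
budget needed to interpolate $N$ samples of an $s$-dimensional target. The
largest is not monotone in $s$: it peaks at an explicit dimension below $n$.
The main tool is a slicing theorem for fractal percolation that holds for all
Sobolev surfaces simultaneously.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation}
\emph{A drone with bounded speed and acceleration must pass within
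$\varepsilon$ of every point of a planar set of dimension $s>1$. How long does
this take?}

Two plans suggest themselves. The drone can ignore the shape of the set and
\emph{sweep} a square along parallel lines, in time $\varepsilon^{-1}$. Or it
can \emph{hop} between the $\varepsilon^{-s}$ points of an $\varepsilon$-net,
stopping at each. A hop of length $\varepsilon$ takes time $\varepsilon^{1/2}$,
so this plan takes time $\varepsilon^{1/2-s}$.

If only length were charged, hopping would be optimal for every $s$. Since
acceleration is charged, it loses to sweeping once $s>3/2$. One might expect a
more skillful pilot, who steers along the set without stopping, to beat both
plans. We will see that for some sets of each dimension no pilot improves the
exponent. Thus a set of dimension $3/2$ can be as expensive as the whole square.

\subsection{The General Problem}
We work in the framework of Kobayashi, Hayase and Kim \cite{KHK}. Let $m<n$,
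$X\subseteq\R^m$ and $\Omega\subseteq\R^n$. For $f\in W^{k,q}(X;\Omega)$ and a
probability measure $\rho$, put
\[
\cC(f)=\|f\|_{W^{k,q}},\qquad \Delta_f(\omega)=\dist(\omega,f(X)),\qquad
\cJ_p(f;\rho)=\int\Delta_f^p\,d\rho .
\]
The last quantity is the least Monge-Kantorovich $p$-cost between $\rho$ and a
measure on $f(X)$. The optimal value at budget $\ell$ is
\[
J(\ell;\rho)=\inf\{\cJ_p(f;\rho):\cC(f)\le\ell\}.
\]
In practice one has only independent samples $\omega_1,\omega_2,\dots$ of
$\rho$, and one fits the empirical measure $\rho_N$ of the first $N$. This
raises three questions.
\begin{enumerate}[label=(Q\arabic*)]
\item \emph{How fast does $J(\ell;\rho)$ decay, and how does the dimension of
$\rho$ enter?}
\item \emph{At what budget does fitting $\rho_N$ stop being evidence of fitting
$\rho$?}
\item \emph{What budget is needed to pass through the whole sample?}
\end{enumerate}
All three come from \cite{KHK}. Section 3.3 of that paper proves
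$J(\ell;\rho)\lesssim\ell^{-p/(n(k+1/q)-1)}$ and asks for a tighter bound that
reflects the dimensions of the surface and the target. Section 6.2.1 discusses
(Q2) heuristically, and (Q3) is the ``adjoint'' problem of Section 6.4.

\subsection{Hypotheses}
Throughout we assume:
\begin{enumerate}[label=(H.\arabic*)]
\item $X$ is the closure of a bounded Lipschitz domain;
\item $\Omega$ is compact and convex, its interior contains $[0,1]^n$, and
$\rho$ is a probability measure on $[0,1]^n$;
\item $k\ge2$ is an integer, $1<q\le\infty$, and $kq>m$;
\item $1\le p<\infty$.
\end{enumerate}
The purpose of (H.2) is to keep the data away from $\partial\Omega$. We write
\[
d=n-m,\qquad \beta=m/k,\qquad \kappa=k-m/q>0 .
\]
Constants in $\lesssim$ depend only on the data in (H.1)--(H.4). Budgets are
always at least a constant $\ell_0\ge1$, fixed in Section~\ref{sec:sheets}.
Dyadic cubes are half-open, except along the upper faces of the unit cube, so
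that those of a given side partition it.

\begin{definition}
The measure $\rho$ has \emph{dimension $s$} if, as $r\to0$, at most
$r^{-s+o(1)}$ dyadic cubes of side $r$ have positive mass, and each has mass at
most $r^{s+o(1)}$.

A measure of dimension $s>m$ is \emph{ruled} if it is dominated by a multiple
of a finite sum $\sum_i(\Phi_i)_\#(\Leb_{[0,1]^m}\times\nu)$, where the
$\Phi_i:\R^n\to\R^n$ are smooth and $\nu$ is a measure of dimension $s-m$ on
$[0,1]^d$.
\end{definition}

Ahlfors $s$-regular measures have dimension $s$. Bounded densities on
$[0,1]^n$ are ruled, and so are bounded densities on compact smooth
submanifolds of dimension $s>m$. At the opposite extreme is the
\emph{percolation measure} $\rho^{(s)}$, the natural probability measure on a
typical random Cantor set of dimension $s$. It is constructed in
Section~\ref{sec:perc}.

\subsection{Discussion of Main Results}
Our answer to (Q1) uses the function
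\[
F(s)=\min\{d,\ s-\beta\}.
\]

\begin{theorem}[Fitting]\label{thm:fit}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Every $\rho$ satisfies $J(\ell;\rho)\lesssim\ell^{-p\beta/d}$. If $\rho$
has a nonzero absolutely continuous part, then also
$J(\ell;\rho)\gtrsim\ell^{-p\beta/d}$.
\item If $\rho$ has dimension $s>\beta$, then
$J(\ell;\rho)\le\ell^{-p\beta/F(s)+o(1)}$. Equality holds for $\rho^{(s)}$.
\item If $\rho$ has dimension $s>m$, then
$J(\ell;\rho)\ge\ell^{-p\beta/(s-m)+o(1)}$. Equality holds if $\rho$ is ruled.
\end{enumerate}
\end{theorem}

If one puts $k=1$, the exponents in (b) and (c) agree. For $k\ge2$ they differ
whenever $s<n$, so the dimension of the target does not determine the rate. For
$s\ge d+\beta$, knowing the dimension guarantees no better exponent than
knowing nothing.

For (Q2) and (Q3), define the \emph{memorization capacity} and the
\emph{memorization budget} by
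\begin{align*}
\Mem_N(\ell)&=\max_{\cC(f)\le\ell}\#\{i\le N:\omega_i\in f(X)\},\\
\ell_N&=\inf\{\ell\ge\ell_0:\Mem_N(\ell)=N\}.
\end{align*}
Conceivably a surface could come misleadingly close to the sample long before
it can pass through it. The next theorem rules this out, with no regularity
assumption on $\rho$.

\begin{theorem}[Overfitting]\label{thm:over}
Suppose $X$ is semialgebraic, for example a ball or a cube. There is a constant
$C$, independent of $\rho$, such that for $N\ge2$ the following holds with
probability at least $1-N^{-2}$. For all $\ell\ge\ell_0$, all $f$ with
$\cC(f)\le\ell$, all $\varepsilon>0$ and all $\eta\in(0,1]$,
\[
\rho_N\{\Delta_f\le\varepsilon\}\le(1+\eta)\,
\rho\{\Delta_f\le(1+\eta)\varepsilon\}
+\frac{C\log N}{\eta^{1+\beta}}\cdot\frac{\Mem_N(\ell)}{N}.
\]
Consequently, if $\rho(f(X))=0$ for every $f\in W^{k,q}(X;\Omega)$, then
\[
\frac{\Mem_N(\ell)}N\le\sup_{\substack{\cC(f)\le\ell\\ \varepsilon>0}}
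\Big(\rho_N\{\Delta_f\le\varepsilon\}-2\rho\{\Delta_f\le2\varepsilon\}\Big)
\le C\log N\,\frac{\Mem_N(\ell)}N .
\]
\end{theorem}

It remains to compute the capacity. Let $\bar w$ be the positive root of
\begin{equation}\label{eq:quad}
kw^2+(d\kappa-m)w-md\kappa=0 .
\end{equation}
The left side equals $d\kappa(\beta-m)<0$ at $w=\beta$ and $(k-1)m^2>0$ at
$w=m$. Hence $\bar s=d+\bar w$ lies strictly between $d+\beta$ and $n$. Put
\[
\Lambda(s)=\begin{cases}s,& s\le\bar s,\\[2pt]
\beta\Big(1+\dfrac dq+\dfrac{d\kappa}{s-d}\Big),& s\ge\bar s.\end{cases}
\]
Equation \eqref{eq:quad} says that the two expressions agree at $\bar s$. For
$s>d$ the first increases and the second decreases, so $\Lambda(s)$ is their
minimum. Also $\Lambda(n)=d+\beta$.

\begin{theorem}[Memorizing]\label{thm:mem}
Let $\rho$ have dimension $s$. The following hold almost surely as
$N\to\infty$, uniformly in $\ell\ge\ell_0$.
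\begin{enumerate}[label=(\alph*)]
\item If $s>\beta$, then
\[
\ell_N\le N^{\frac km-\frac1{\Lambda(s)}+o(1)} .
\]
Equality holds for $\rho^{(s)}$, for which
$\Mem_N(\ell)\le\ell^\beta N^{\beta/\Lambda(s)+o(1)}$.
\item If $s>m$, then $\Mem_N(\ell)\le\ell^\beta N^{\beta/(s-m+\beta)+o(1)}$,
and therefore
\[
\ell_N\ge N^{\frac km-\frac1{s-m+\beta}+o(1)} .
\]
Equality holds in the last bound if $\rho$ is ruled.
\end{enumerate}
\end{theorem}

In particular, among targets having a dimension, the most expensive to memorize
have dimension $\bar s<n$. They cost a power of $N$ more than uniform noise.

The hard part of these theorems is the sharpness for $\rho^{(s)}$. A competing
surface is chosen after the random set is revealed. It may slow down, fold,
lose rank, or spend all its energy near the set. We handle all of this by
following a single singular value of $Df$ through the scales, namely the
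$(\lfloor n-s\rfloor+1)$-st. While it dominates the error of polynomial
approximation, the surface meets the set no more often than a random plane
would. When it does not, the budget limits the number of pieces of surface
that are still in play.

\subsection{Example Applications}

\subsubsection{Choosing the Penalty}
Corollary~\ref{cor:curve} turns the three theorems into a sharp threshold for
the penalized problem of minimizing $\cJ_p(f;\rho_N)+\lambda\cC(f)$. For a
bounded density on a smooth $s$-manifold, $s>m$, the threshold is
\[
\lambda=N^{-\frac km\cdot\frac{k(s-m)+pm}{k(s-m)+m}} .
\]
If $\lambda$ is larger by a power of $N$, the training error bounds the test
error up to a factor $1+o(1)$, once a vanishing fraction of $\rho$ is
discarded. If $\lambda$ is smaller by a power of $N$, the training error is
polynomially smaller than the test error. For $p=1$, the exponent used in
Wasserstein GANs, the threshold is $N^{-k/m}$ whatever $s$ and $n$ are.

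\subsubsection{Thin Plates}
Take $m=2$, $n=3$ and $k=q=2$. For a bounded density the error has order
$\ell^{-p}$, where the earlier bound was $\ell^{-2p/13}$, and
$\ell_N=N^{1/2+o(1)}$. The most expensive dimension is
$\bar s=(5+\sqrt{17})/4\approx2.28$. There the exponent of $\ell_N$ is about
$0.22$ for ruled measures and $(\sqrt{17}-3)/2\approx0.56$ for the percolation
measure.

\subsection{Relationships with Existing Work}

\subsubsection{Approximation Rates}
For approximation of regular measures by finitely many points, the dimension
determines the rate \cite{GL}. For connected sets of bounded length and targets
with a density, the order was found in \cite{BOS} and the limit in \cite{MT}.
Upper bounds under higher-order constraints appear in \cite{CCKW} for curves
and in \cite{KHK}. We know of no earlier sharp account of the dependence on $s$
when $k\ge2$.

\subsubsection{Generalization}
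Uniform convergence bounds for principal curves and regularized principal
manifolds go back to \cite{KKLZ,SMSW}, and \cite{KHK} proves consistency at a
fixed budget. Those results control an additive error, which says little once
the optimal error is smaller than it. Theorem~\ref{thm:over} applies at every
resolution. Its proof is in the spirit of sample compression \cite{LW}.

\subsubsection{Tours Through Random Points}
With a length constraint, (Q3) is the random traveling salesperson problem
\cite{BHH}; see \cite{Lalley} for self-similar targets. For $m=1$, $k=2$,
$q=\infty$ and uniform samples, the exponent in Theorem~\ref{thm:mem} is known,
without the $o(1)$. It is due to Savla, Bullo and Frazzoli \cite{SBF} for
$n=2,3$; see \cite{AGK} and its references for general dynamics and densities.
Our hopping and sweeping constructions descend from the stop-go-stop and
bead-tiling strategies of \cite{SBF}. The number of uniform points on one
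H\"older graph was found by Arias-Castro, Donoho, Huo and Tovey \cite{ADHT},
and Theorem~\ref{thm:mem}(b) rests on the same balance of entropy and volume.
The new phenomenon is part (a) for $s<n$.

\subsubsection{Slices of Random Fractals}
Shmerkin and Suomala \cite{SS} control the intersections of fractal percolation
with all members of a finite-dimensional family of sets, and
Section~\ref{sec:perc} follows their approach. Unrectifiability of fractal
percolation with respect to H\"older curves is proved in \cite{BJJKP}.
Theorem~\ref{thm:slice} gives sharp exponents for the infinite-dimensional
family of Sobolev surfaces. We also use the adaptive partitions of Birman and
Solomjak \cite{BS} and variants of Yomdin's quantitative Sard and
transversality theorems \cite{YC}. We prove the forms of these that we need.

\section{Preliminaries}

\subsection{The Sobolev Constraint as a Number of Sheets}\label{sec:sheets}
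For a cube $Q\subseteq\R^m$ of side $h(Q)$ and $g\in W^{k,q}(Q;\R^n)$, put
\[
\delta(Q)=h(Q)^\kappa\|D^kg\|_{L^q(Q)} .
\]
By the Sobolev inequality and scaling, there is a polynomial map $P_Q$ of
degree less than $k$ with
\begin{equation}\label{eq:poly}
|g-P_Q|\lesssim\delta(Q)\quad\text{on }Q .
\end{equation}
We use three more standard facts on a fixed Lipschitz domain. First,
$\|g\|_{W^{k,q}}\lesssim\|g\|_\infty+\|D^kg\|_q$. Second, there is an extension
operator bounded on both $W^{k,q}$ and $L^\infty$ \cite[Ch.~VI]{Stein}. Third,
$\|\Phi\circ g\|_{W^{k,q}}\lesssim1+\|g\|_{W^{k,q}}$ when $\Phi$ is a fixed
smooth map and $\|g\|_\infty\lesssim1$ \cite{Moser}.

We also need to move a surface at prescribed points. Suppose the open balls
$B(x_a,r_a/2)\subseteq\R^m$ are disjoint, $r_a\le1$, and
$|y_a|\le\varepsilon$. A sum of rescaled bump functions gives a map $\psi$ with
\begin{equation}\label{eq:bump}
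\psi(x_a)=y_a,\qquad
\|\psi\|_{W^{k,q}}\lesssim\varepsilon\,\big\|(r_a^{-\kappa})_a\big\|_{q}.
\end{equation}

\begin{lemma}[Subdivision]\label{lem:sub}
Starting from a cube $Q_0$, split any cube with $\delta(Q)>\varepsilon$ into
its $2^m$ children. The process ends with
$\lesssim1+(\delta(Q_0)/\varepsilon)^\beta$ cubes, called leaves. If $Q_0$ has
side $1$, then
\[
\varepsilon\,\big\|(h(Q)^{-\kappa})_{Q\text{ a leaf}}\big\|_{q}
\lesssim\varepsilon+\delta(Q_0).
\]
\end{lemma}

\begin{proof}
By scaling assume $h(Q_0)=1$. Put $A=\delta(Q_0)/\varepsilon$; we may assume
$A>1$. If $q=\infty$, every split cube has side greater than $A^{-1/k}$, and
both claims follow.

If $q<\infty$, at most $\min\{h^{-m},A^qh^{\kappa q}\}$ cubes of side $h$ are
split. Summing over dyadic $h$ gives $\lesssim A^{m/k}$. Each leaf is a child
of a split cube, and each split cube contains a minimal one. Summing geometric
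series over ancestors gives
\[
\sum_{\text{leaves}}\varepsilon^qh(Q)^{-\kappa q}\lesssim
\sum_{\text{minimal split}}\varepsilon^qh(Q)^{-\kappa q}
\le\sum_{\text{minimal split}}\int_Q|D^kg|^q\le\delta(Q_0)^q .\qedhere
\]
\end{proof}

A \emph{sheet} is a map $g:[0,1]^m\to\R^n$ with $\|g\|_{W^{k,q}}\lesssim1$. We
use the same word for its image.

\begin{corollary}\label{cor:sheets}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $\cC(f)\le\ell$ and $\ell\ge1$, then $f(X)$ lies in a union of
$\lesssim\ell^\beta$ sheets.
\item For $\varepsilon\le1$, a sheet can be covered by
$\lesssim\varepsilon^{-m}$ balls of radius $\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), extend $f$ to a cube containing $X$, apply Lemma~\ref{lem:sub} with
$\varepsilon=1$, and rescale each leaf to the unit cube. For (ii), the
condition $kq>m$ gives $W^{k,q}\subseteq W^{1,q'}$ for some $q'>m$. Apply
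\eqref{eq:poly} and Lemma~\ref{lem:sub}, whose proofs also work for
$(k,q)=(1,q')$.
\end{proof}

For the converse, fix a smooth Lipschitz map $\Pi:\R^n\to\Omega$ equal to the
identity on $[0,1]^n$. By (H.2) we can take $\Pi(\omega)=\chi(\omega)\omega$,
with $\chi$ a cutoff supported in $\Omega$.

\begin{lemma}[Gluing]\label{lem:glue}
Let $r\le1$ be dyadic, let $g_1,\dots,g_L$ be sheets, and let
$z_1,\dots,z_L\in[0,1]^n$. Let $M(t)$ be the number of dyadic cubes of side $t$
containing some $z_a$. For each $\eta>0$ there is $f\in W^{k,q}(X;\Omega)$
whose image contains that of every $\Pi(z_a+rg_a)$, with
\[
\cC(f)^\beta\lesssim_\eta r^{-\eta}\Big(Lr^\beta+\max_{r\le t\le1}t^\beta
M(t)\Big).
\]
\end{lemma}

\begin{proof}
Call $\varphi\in W^{k,q}(\R^m;\R^n)$ a \emph{block of volume $V$} if it is
supported in a cube of volume $V$ and $\|D^k\varphi\|_q\le V^{1/q}$. Extend
$rg_a$, cut it off, and dilate its domain by a constant multiple of $r^{1/k}$.
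This gives a block of volume $\lesssim r^\beta$ and sup norm $\lesssim r$ whose
image contains that of $rg_a$.

Blocks can be merged as follows. Let $\varphi_a$ have volume $V_a$, and let
$|y_a|\lesssim t$. Choose a cutoff $\chi_a$ equal to $1$ on the cube of
$\varphi_a$ and supported in a concentric cube of side
$\lesssim V_a^{1/m}+t^{1/k}$, with $|D^k(y_a\chi_a)|\le1$. Then
$\varphi_a+y_a\chi_a$ is a block of volume $\lesssim V_a+t^\beta$. Cubes of
total volume $V$ can be packed into a cube of volume $\lesssim V$: round their
sides up to powers of two and place them in a dyadic grid in decreasing order.
We obtain one block of volume $\lesssim\sum_a(V_a+t^\beta)$ whose image
contains that of every $y_a+\varphi_a$. The sup norm increases by $O(t)$.

Choose dyadic scales $r=t_0<\dots<t_I=1$ with $I\lesssim_\eta1$ and
$t_{i+1}/t_i\lesssim r^{-\eta/\beta}$. Merge the blocks whose points $z_a$ lie
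in a common cube of side $t_0$, measuring positions from its lower corner.
Merge the results within each cube of side $t_1$, and so on. The final block
has sup norm $\lesssim1$ and volume
\[
V\lesssim_\eta Lr^\beta+\sum_{i<I}M(t_i)\,t_{i+1}^\beta .
\]
Rescaled to a fixed cube inside $X$, it has norm $\lesssim1+V^{k/m}$. Compose
it with $\Pi$.
\end{proof}

Taking $r=1$ and $z_a=0$, any $L$ sheets can be glued at cost
$\lesssim L^{1/\beta}$. So we can fix $c_0>0$ and $\ell_0$ such that, for
$\ell\ge\ell_0$, any $\lfloor c_0\ell^\beta\rfloor\ge1$ sheets can be glued
within budget $\ell$. By assigning each sample point to one sheet and keeping
the richest sheets, we get:
\begin{equation}\label{eq:rich}
\text{if $\lesssim\ell^\beta$ sheets together contain $L$ sample points, then }
\Mem_N(\ell)\gtrsim L .
\end{equation}

\subsection{Semialgebraic Sets}
Call a set \emph{tame} if it is described by a bounded number of polynomial
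inequalities of bounded degree, and call a map tame if its graph is. The bounds
depend only on $m,n,k$, and in Section~\ref{sec:over} on $X$. The coefficients
are arbitrary. We use the following standard facts \cite{vdD}.
\begin{itemize}
\item Projections and Boolean operations preserve tameness, and tame maps do
not increase dimension.
\item A tame set has $\lesssim1$ connected components.
\item A tame surjection onto a subset of $\R^i$ has a tame section, which is
$C^1$ off a Lebesgue-null set.
\item Given $M\ge2$ points or boxes, as $A$ ranges over tame sets there are at
most $M^{O(1)}$ possibilities for the list of those that meet $A$.
\end{itemize}
Write $\cov(A,\varepsilon)$ for the number of cubes of side $\varepsilon$
needed to cover $A$. Write $\sigma_1\ge\dots\ge\sigma_m$ for the singular values
of an $n\times m$ matrix, and set $\sigma_{m+1}=0$.

\begin{lemma}[Covering Estimates]\label{lem:cov}
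Let $P:[0,1]^m\to\R^n$ be a polynomial of degree less than $k$, let
$1\le j\le m$, and let $B_t$ denote any ball of radius $t$.
\begin{enumerate}[label=(\roman*)]
\item If $A$ is tame of dimension at most $i$ and $\varepsilon\lesssim t$, then
$\cov(A\cap B_t,\varepsilon)\lesssim(t/\varepsilon)^i$.
\item If $\varepsilon\lesssim t$, then
$\cov\big(P(\{\sigma_j(DP)\le\varepsilon\})\cap B_t,\varepsilon\big)
\lesssim(t/\varepsilon)^{j-1}$.
\item If $\varepsilon\lesssim1$ and $v>0$, then
$\cov\big(\{\sigma_j(DP)\ge v\}\cap P^{-1}(B_{v\varepsilon}),\varepsilon\big)
\lesssim\varepsilon^{j-m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We claim that every bounded tame set $A$ satisfies
\begin{equation}\label{eq:vit}
\cov(A,\varepsilon)\lesssim\sum_I\varepsilon^{-|I|}\,|\pi_IA| .
\end{equation}
Here $\pi_I$ runs over the coordinate projections, $|\pi_IA|$ is Lebesgue
measure, and the term $I=\varnothing$ equals $1$.

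Take a randomly translated grid of side $\varepsilon$. For each closed grid
cube meeting $A$, choose a face of least dimension that meets $A$. Its relative
boundary misses $A$. So it contains a connected component of $A\cap H$, where
$H$ is its affine span, and each such component arises from $O(1)$ cubes. The
flat $H$ is the fiber of some $\pi_I$ over a grid point in $\pi_IA$, and
$A\cap H$ has $O(1)$ components. The expected number of grid points in $\pi_IA$
is $\varepsilon^{-|I|}|\pi_IA|$. This proves \eqref{eq:vit}.

Part (i) follows, since the terms with $|I|>i$ vanish. In particular, a tame
set of dimension at most $i$ and diameter $\lesssim1$ has
$\mathcal H^i$-measure $\lesssim1$.

Let $A$ be the set in (ii), and put $i=|I|$. Terms with $i<j$ are
$\lesssim(t/\varepsilon)^{j-1}$, and terms with $i>m$ vanish. Otherwise choose a
tame $\varphi:\pi_IA\to\{\sigma_j(DP)\le\varepsilon\}$ with
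$\pi_I\circ P\circ\varphi=\mathrm{id}$. Almost everywhere
$1\le\sigma_j(DP)\,\sigma_{i-j+1}(D\varphi)$, so $D\varphi$ has $i-j+1$ singular
values of size at least $1/\varepsilon$. The injective map
$y\mapsto(y/t,\varphi(y))$ therefore has Jacobian at least
$t^{1-j}\varepsilon^{j-1-i}$. Its image has $\mathcal H^i$-measure $\lesssim1$.
The area formula gives $\varepsilon^{-i}|\pi_IA|\lesssim(t/\varepsilon)^{j-1}$.

Let $A$ be the set in (iii). Terms with $i\le m-j$ are
$\lesssim\varepsilon^{j-m}$. Otherwise choose a tame section
$\varphi:\pi_IA\to A$ of $\pi_I$, and note that $D\varphi$ does not shrink any
vector. The map $DP$ stretches a $j$-dimensional subspace by at least $v$, and
this subspace meets the range of $D\varphi$ in dimension at least $i+j-m$. So
$y\mapsto(y,P(\varphi(y))/(v\varepsilon))$ has Jacobian at least
$\varepsilon^{m-i-j}$. As before,
$\varepsilon^{-i}|\pi_IA|\lesssim\varepsilon^{j-m}$.
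\end{proof}

\begin{lemma}[Samples in Tame Sets]\label{lem:vc}
With probability at least $1-N^{-2}$, for all $L\ge1$, all unions $A$ of $L$
tame sets and all $\eta\in(0,1]$,
\[
\rho_N(A)\le(1+\eta)\rho(A)+\frac{CL\log N}{\eta N}.
\]
The constant does not depend on $\rho$. Almost surely this holds for all large
$N$.
\end{lemma}

\begin{proof}
We use the relative Vapnik--Chervonenkis inequality \cite[Thm.~5.1]{BBL}. If a
class of sets has at most $S$ traces on any $2N$ points, then with probability
at least $1-\alpha$ all its members satisfy
\[
\rho_N(A)-\rho(A)\le2\sqrt{\rho_N(A)\log(4S/\alpha)/N}.
\]
Here $S\le N^{O(L)}$. Take $\alpha=N^{-3}$ and a union bound over $L\le N$; the
case $L>N$ is trivial. Finish with $2\sqrt{xy}\le\eta x/2+2y/\eta$ and the
Borel--Cantelli lemma.
\end{proof}

\section{Overfitting Requires Memorization}\label{sec:over}

The idea is to cut the surface into pieces that are polynomial at resolution
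$\varepsilon$. If many pieces are near sample points, bumps let us hit many
points exactly. If few are, the nearby sample points lie in a set of low
complexity.

\begin{proof}[Proof of Theorem~\ref{thm:over}]
Work on the event of Lemma~\ref{lem:vc}, and put
$\varepsilon'=\min\{\varepsilon,1\}$. Cut $f$ into $\lesssim\ell^\beta$ sheets
as in Corollary~\ref{cor:sheets}. Subdivide each sheet by Lemma~\ref{lem:sub}
with threshold $\varepsilon'$. Assign each $i$ with
$\Delta_f(\omega_i)\le\varepsilon$ to one leaf containing a parameter in $X$ at
which this distance is attained. Let $L$ be the total number of occupied
leaves.

\textbf{Step 1: $L\lesssim\Mem_N(\ell)$.} Fix a sheet $g$. In each of its
occupied leaves $Q$, choose one assigned sample point $\omega_Q$ and its
parameter $x_Q$. Since $g$ is bounded,
$|\omega_Q-g(x_Q)|\lesssim\varepsilon'$.

Repeatedly keep a smallest remaining occupied leaf $Q$, and discard the other
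remaining leaves $Q'$ with $|x_Q-x_{Q'}|<h(Q)$. These are disjoint cubes of side
at least $h(Q)$ meeting a ball of radius $h(Q)$, so there are $O(1)$ of them. We
thus keep a fixed proportion of the occupied leaves, and any two kept leaves
satisfy
\[
|x_Q-x_{Q'}|\ge\min\{h(Q),h(Q')\}.
\]
Let $r_Q$ be the smaller of $1$ and the distance from $x_Q$ to the nearest
other kept point. In a finite subset of $\R^m$, each point is a nearest
neighbor of $O(1)$ others. Hence, by Lemma~\ref{lem:sub},
\[
\varepsilon'\|(r_Q^{-\kappa})\|_q\lesssim
\varepsilon'\|(h(Q)^{-\kappa})\|_q\lesssim1 .
\]
By \eqref{eq:bump}, there is a sheet $g+\psi$ through all the kept points
$\omega_Q$. Do this for every sheet and apply \eqref{eq:rich}.

\textbf{Step 2: Compression.} Apply Lemma~\ref{lem:sub} again to split each
occupied leaf into $\lesssim\eta^{-\beta}$ cubes $Q$ on which
$|g-P_Q|\le\eta\varepsilon/2$. Let $X'$ denote $X$ in the coordinates of the
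sheet. The sets
\[
\{\omega:\dist(\omega,P_Q(Q\cap X'))\le(1+\eta/2)\varepsilon\}
\]
are tame, and there are $\lesssim\eta^{-\beta}L$ of them. Their union contains
every sample point with $\Delta_f\le\varepsilon$, and it lies in
$\{\Delta_f\le(1+\eta)\varepsilon\}$. Lemma~\ref{lem:vc} and Step 1 give the
first assertion.

In the second assertion, the upper bound is the case $\eta=1$. For the lower
bound, take $f$ attaining $\Mem_N(\ell)$ and let $\varepsilon\to0$.
\end{proof}

\section{Asymptotics for General Targets}\label{sec:general}

Here we prove all of Theorems~\ref{thm:fit} and \ref{thm:mem} except the claims
about $\rho^{(s)}$.

\subsection{Volume Bounds}\label{sec:volume}
By Corollary~\ref{cor:sheets}, if $\cC(f)\le\ell$ then
$\{\Delta_f\le\varepsilon\}$ is covered by
$\lesssim\ell^\beta\varepsilon^{-m}$ cubes of side $\varepsilon$.

If $\rho$ has a nonzero absolutely continuous part, it dominates a nonzero
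measure with bounded density. For $\varepsilon$ a small multiple of
$\ell^{-\beta/d}$, half of that measure lies in $\{\Delta_f>\varepsilon\}$. This
gives the lower bound in Theorem~\ref{thm:fit}(a). If $\rho$ has dimension
$s>m$, then
\begin{equation}\label{eq:tube}
\rho\{\Delta_f\le\varepsilon\}\le\ell^\beta\varepsilon^{s-m+o(1)},
\end{equation}
which gives the lower bound in Theorem~\ref{thm:fit}(c) in the same way.

Next, by Lemma~\ref{lem:sub} and \eqref{eq:poly}, a sheet lies in a union of
$\lesssim\delta^{-\beta}$ tame sets, namely neighborhoods of the patches
$P_Q(Q)$, all within $O(\delta)$ of the sheet. By Lemma~\ref{lem:vc}, the sheet
contains
\[
\lesssim N\delta^{s-m+o(1)}+\delta^{-\beta}\log N
\]
sample points. Taking $\delta=N^{-1/(s-m+\beta)}$ and summing over
$\lesssim\ell^\beta$ sheets gives the inequalities in Theorem~\ref{thm:mem}(b).

\subsection{Sweeping}
We can come within $O(\varepsilon)$ of every point of $[0,1]^n$ with
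$\lesssim\varepsilon^{-d}$ parallel flat sheets. Gluing them proves the upper
bound in Theorem~\ref{thm:fit}(a).

Now let $\rho$ be ruled. Choose a point $y$ in each cube of side $\varepsilon$
charged by $\nu$, and glue the $\varepsilon^{m-s+o(1)}$ sheets
$\Phi_i(\cdot,y)$. Since $\Pi$ is Lipschitz and fixes $\supp\rho$, the result
comes within $O(\varepsilon)$ of every point of $\supp\rho$. This gives
equality in Theorem~\ref{thm:fit}(c).

To memorize, note that $\rho$ is the image under the $\Phi_i$ of a probability
measure on finitely many copies of $[0,1]^n$, with bounded density relative to
$\Leb\times\nu$. Smooth maps take sheets to sheets, so it suffices to cover a
sample of that measure. Take dyadic numbers $\delta\asymp N^{-1/(s-m+\beta)}$
and $h\asymp\delta^{1/k}$. Consider products $Q\times K$ of dyadic cubes
$Q\subseteq[0,1]^m$ of side $h$ and $K\subseteq[0,1]^d$ of side $\delta$. Each
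has mass at most $N^{-1+o(1)}$. By Chernoff's bound, almost surely each contains
at most $N^{o(1)}$ sample points.

For fixed $K$, the points in $[0,1]^m\times K$ therefore split into $N^{o(1)}$
groups whose first $m$ coordinates are $h$-separated. Each group lies on the
graph of a function given by \eqref{eq:bump}. This graph is a sheet, because
$\delta h^{-\kappa}h^{-m/q}\lesssim1$. In total we use
$\delta^{m-s}N^{o(1)}=N^{1-\beta/(s-m+\beta)+o(1)}$ sheets, which gives equality
in Theorem~\ref{thm:mem}(b).

\subsection{Hopping}
Let $\rho$ have dimension $s>\beta$. Apply Lemma~\ref{lem:glue} with $g_a=0$ and
one point $z_a$ in each charged cube of side $r$. It gives a map of cost
$\cC(f)^\beta\le r^{\beta-s+o(1)}$ that comes within $O(r)$ of every point of
$\supp\rho$. Together with sweeping, this proves the upper bound in
Theorem~\ref{thm:fit}(b).

If instead the $z_a$ are the sample points and $r\asymp N^{-1/s}$, the lemma
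gives $\ell_N^\beta\le N^{1-\beta/s+o(1)}$. This is the upper bound in
Theorem~\ref{thm:mem}(a) for $s\le\bar s$.

\subsection{Sweeping in Random Directions}
Let $\rho$ have dimension $s>\bar s$, and put $w=s-d>\beta$. Define $h$ and
$\varepsilon$ by
\[
\varepsilon=h^{\kappa+w/q},\qquad Nh^w\varepsilon^d=1 .
\]
Then $h^{-w}=N^{\beta/\Lambda(s)}$. Also $\varepsilon\le h$, because
$\kappa+\beta/q-1=(k-1)(1-\beta/q)>0$.

By Lemma~\ref{lem:vc}, a ball of radius $t\in[\varepsilon,3h]$ contains at most
$N^{o(1)}(1+Nt^s)$ sample points. This is at most $Lt^d$ for some
$L=N^{1+o(1)}h^w$ with $L\ge\varepsilon^{-d}$.

Choose a uniformly random $m$-dimensional subspace $V$. Translate it by a
uniformly random vector in the ball of radius $\sqrt n+1$ in $V^\perp$. Call a
sample point \emph{near} if it is within $\varepsilon$ of this plane. Given $V$,
this has probability $c\varepsilon^d$ with $c$ a constant. So conditioning on
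$\omega_i$ being near leaves $V$ uniform.

For $\omega_{i'}$ to be near as well, the projection of $\omega_i-\omega_{i'}$
to $V^\perp$ must have length at most $2\varepsilon$. This has probability
$\lesssim\min\{1,\varepsilon/|\omega_i-\omega_{i'}|\}^d$. Summing over dyadic
annuli, the conditional expected number of other near points within $3h$ of
$\omega_i$ is $\lesssim L\varepsilon^d\log N$.

Activate each sample point independently with probability
$c'/(L\varepsilon^d\log N)$, where $c'$ is a small constant. Say the plane
\emph{picks} a point if that point is near and active, and no other near and
active point is within $3h$ of it. By Markov's inequality, each point is picked
with probability $\gtrsim1/(L\log N)$. Hence some outcome of
$O(L\log^2N)$ independent trials picks every point.

Assign each point to one plane that picks it. Split the points of each plane
into as few groups of size at most $h^{-w}$ as possible. The projections of a
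group to its plane are $h$-separated. By \eqref{eq:bump} each group lies on a
sheet, because $\varepsilon h^{-\kappa}h^{-w/q}=1$. The number of groups is
\[
\lesssim L\log^2N+Nh^w=N^{1-\beta/\Lambda(s)+o(1)} .
\]
Gluing these sheets proves the upper bound in Theorem~\ref{thm:mem}(a) for
$s>\bar s$.

\section{The Hardest Targets: Sobolev Slices of Fractal Percolation}

Fix $\beta<s\le n$. Throughout this section,
\[
\gamma=n-s,\qquad w=s-d=m-\gamma,\qquad j=\min\{\lfloor\gamma\rfloor+1,\ m+1\}.
\]
If $w>0$, then $j\le m$ and $j-1\le\gamma<j$. If $w\le0$, then $j=m+1$ and
$\sigma_j\equiv0$.

\subsection{The Percolation Measure}\label{sec:perc}
Keep each proper dyadic subcube of $[0,1]^n$ independently with probability
$2^{-\gamma}$. A cube \emph{survives} if it and all its ancestors are kept, the
unit cube being always kept. Let $E$ be the set of points all of whose dyadic
cubes survive.

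A \emph{weight at scale $r$} is a function $\theta\ge0$ on the dyadic cubes of
side $r$, extended to larger dyadic cubes by addition. Let $\theta^*(t)$ be its
maximum over cubes of side $t$. Let $\theta(E_r)$ be its sum over the surviving
cubes of side $r$.

\begin{lemma}\label{lem:moment}
Put $Y=r^{-\gamma}\theta(E_r)$ and $A=\sum_tt^{-\gamma}\theta^*(t)$, the sum
being over dyadic $t\in[r,1]$. Then $\mathbb EY^l\le l!\,A^l$ for all $l\ge1$,
and $\mathbb P(Y>2Ax)\le2e^{-x}$ for all $x>0$.
\end{lemma}

\begin{proof}
Expand $Y^l$ as a sum over cubes $K_1,\dots,K_l$. Given that $K_1,\dots,K_i$
survive, $K_{i+1}$ survives with probability $(r/t)^\gamma$. Here $t$ is the
side of the smallest dyadic cube containing $K_{i+1}$ and one of the earlier
cubes. So the sum over $K_{i+1}$ contributes a factor at most $iA$. The sum over
$K_1$ contributes at most $A$. This gives the moment bound, hence
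$\mathbb Ee^{Y/(2A)}\le2$, hence the tail bound.
\end{proof}

Consider $r^{-\gamma}$ times Lebesgue measure on the surviving cubes of side
$r$. The mass it gives to a fixed dyadic cube is a martingale as $r\to0$. When
$\theta$ is volume we have $A\lesssim1$, so the total mass has uniform
exponential tails. The limiting masses thus define a random measure whose mean
is Lebesgue measure. It is nonzero with positive probability. Almost surely it
charges no dyadic hyperplane and is carried by $E$.

Given that a cube of side $r$ survives, its mass is distributed as $r^s$ times
the total mass. By Lemma~\ref{lem:moment} and Borel--Cantelli, almost surely, for
all dyadic $r$,
\begin{equation}\label{eq:reg}
\begin{gathered}
\text{every cube of side $r$ has mass }\lesssim r^s\log(2/r),\\
\text{and }\lesssim r^{-s}\log(2/r)\text{ such cubes survive.}
\end{gathered}
\end{equation}
From now on constants may depend on the realization.

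Call a weight at scale $r$ \emph{tame} if, for some tame
$\Gamma\subseteq[0,1]^m\times\R^n$ and some dyadic $h\in[r,1]$,
\[
\theta(K)=\#\{\text{dyadic }Q\subseteq[0,1]^m\text{ of side }h:\
\Gamma\cap(Q\times K)\ne\varnothing\}
\]
for all $K$ of side $r$. There are only $(2/r)^{O(1)}$ tame weights at scale
$r$. By Lemma~\ref{lem:moment} and Borel--Cantelli again, almost surely every
tame weight at every scale satisfies
\begin{equation}\label{eq:generic}
\theta(E_r)\lesssim\log^2(2/r)\max_{r\le t\le1}(r/t)^\gamma\,\theta^*(t).
\end{equation}

We define $\rho^{(s)}$ as the normalized limit measure of any realization that
has positive mass and satisfies \eqref{eq:reg} and \eqref{eq:generic}. By
\eqref{eq:reg}, it has dimension $s$.

\subsection{Polynomial Patches}

\begin{lemma}\label{lem:patch}
Let $P:[0,1]^m\to\R^n$ be a polynomial of degree less than $k$, and let
$0<v\lesssim1$.
\begin{enumerate}[label=(\roman*)]
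\item Let $0<\delta\le v$, with $\delta=v$ if $w\le0$. The closed
$\delta$-neighborhood $Z$ of $P(\{\sigma_j(DP)\le v\})$ satisfies
\[
\rho^{(s)}(Z)\lesssim\log^3(2+1/\delta)\,\delta^dv^w .
\]
\item Let $w>0$ and let $h\le1$ be dyadic. The number of dyadic cubes of side
$h$ containing a point $x$ with
\[
v/2\le\sigma_j(DP(x))\le v\quad\text{and}\quad\dist(P(x),E)\le vh
\]
is $\lesssim\log^2(2+1/(vh))\,h^{-w}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take a dyadic $r\le1$ with $r\asymp\delta$. Let $\theta$ be the indicator of
the cubes of side $r$ that meet $Z$, which is a tame weight.
Lemma~\ref{lem:cov}(i) gives $\theta^*(t)\lesssim(t/\delta)^m$, so
\[
(r/t)^\gamma\theta^*(t)\lesssim(t/\delta)^w .
\]
This is $\lesssim(v/\delta)^w$ if $w\le0$ or $t\le v$. If $w>0$ and $t>v$, we
first cover at scale $v$ using Lemma~\ref{lem:cov}(ii). This gives
$\theta^*(t)\lesssim(t/v)^{j-1}(v/\delta)^m$, so
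\[
(r/t)^\gamma\theta^*(t)\lesssim(t/v)^{j-1-\gamma}(v/\delta)^w\le(v/\delta)^w .
\]
By \eqref{eq:generic}, $Z$ meets $\lesssim\log^2(2/r)(v/\delta)^w$ surviving
cubes of side $r$. Multiply by the mass bound in \eqref{eq:reg}.

(ii) Take a dyadic $r\le h$ with $r\asymp vh$. Let $\theta$ be the tame weight
defined by $h$ and
\[
\Gamma=\{(x,\omega):v/2\le\sigma_j(DP(x))\le v,\ |\omega-P(x)|\le2vh\}.
\]
The number to be bounded is at most $\theta(E_r)$.

Let $K$ have side $t\in[r,v]$. If $(x,\omega)\in\Gamma$ and $\omega\in K$, then
$P(x)$ lies in a fixed ball of radius $O(t)$. By Lemma~\ref{lem:cov}(iii), such
$x$ lie in $\lesssim(v/t)^{m-j}$ cubes of side $t/v$. Over each of these cubes,
the relevant part of the graph of $P/v$ has diameter $\lesssim t/v$. By
Lemma~\ref{lem:cov}(i), it is covered by $\lesssim(t/(vh))^m$ cubes of side $h$.
Each of those accounts for $O(1)$ of the boxes counted by $\theta(K)$. Hence
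\[
\theta^*(t)\lesssim h^{-m}(t/v)^j\qquad(t\le v).
\]
For larger $t$, covering first at scale $v$ by Lemma~\ref{lem:cov}(ii) gives
\[
\theta^*(t)\lesssim h^{-m}(t/v)^{j-1}\qquad(t>v).
\]
Now $(r/t)^\gamma\asymp h^\gamma(v/t)^\gamma$ and $j-1\le\gamma<j$. So in both
ranges $(r/t)^\gamma\theta^*(t)\lesssim h^{\gamma-m}=h^{-w}$, and
\eqref{eq:generic} applies.
\end{proof}

\subsection{From Polynomials to Sobolev Maps}

\begin{theorem}[Slicing]\label{thm:slice}
The following bounds hold uniformly over all sheets.
\begin{enumerate}[label=(\roman*)]
\item The $\varepsilon$-neighborhood of a sheet has $\rho^{(s)}$-measure at most
$\varepsilon^{F(s)+o(1)}$.
\item Almost surely, a sheet contains at most $N^{\beta/\Lambda(s)+o(1)}$ of the
first $N$ samples of $\rho^{(s)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We treat both parts together. For (i) put $R=1/\varepsilon$. For (ii) put $R=N$
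and $\varepsilon=0$.

Fix a small $b>0$ and take $R$ large. Let $B$ be a power of two in
$[R^b,2R^b]$. We use the scales $h_i=B^{-i}$ for $0\le i\le I$, where
$I=\lceil2/(b\kappa\min\{1,s\})\rceil$. Write $x\lessapprox y$ if
$x\le C_bR^{Cb}y$ with $C$ independent of $b$. Write $x\approx y$ if this holds
in both directions. Thus $B\lessapprox1$ and $(\log R)^{O(I)}\lessapprox1$. In
other words, we may lose a logarithm at every level, but a power of $B$ only a
bounded number of times. At the end we let $b\to0$.

\textbf{Step 1: Sorting the parameters.} Fix a sheet $g$ and let
\[
S=\{x\in[0,1]^m:\dist(g(x),E)\le\varepsilon\}.
\]
For $x\in S$, let $Q$ be the dyadic cube of side $h_i$ containing $x$, and put
\[
e_i(x)=\max\{\|D^kg\|_{L^q(Q)},\ h_i^{m/q}\},\qquad
u_i(x)=h_i\,\sigma_j(DP_Q(x)).
\]
Both are $\lesssim1$; for $u_i$, use Markov's inequality for polynomials.
Partition $S$ according to the intervals $(2^{l-1},2^l]$ containing $e_i(x)$ and
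$\max\{u_i(x),h_i^k\}$, for all $i\le I$. There are $\lessapprox1$ classes, so
it suffices to treat one nonempty class $S'$.

Let $n_i$ be the number of dyadic cubes of side $h_i$ that meet $S'$. Put
\[
\delta_i=h_i^\kappa n_i^{-1/q},\qquad
v_i=\max\Big\{\delta_i,\ \sup_{S'}u_i\Big\},\qquad
\mu_i=\delta_i^dv_i^w .
\]
Since $n_i\le h_i^{-m}$ and $n_i\le n_{i+1}\le B^mn_i$, we have
\begin{equation}\label{eq:basic}
\delta_i\ge h_i^k,\qquad n_i\le\delta_i^{-\beta},\qquad
B^{-k}\delta_i\le\delta_{i+1}\le\delta_i .
\end{equation}
The values of $e_i$ on these $n_i$ cubes are comparable, and their $q$-norm is
$\lesssim1$. So each is $\lesssim n_i^{-1/q}$, and \eqref{eq:poly} gives
$|g-P_Q|\lesssim\delta_i$ on each of the cubes. This has two consequences.

First, suppose $\delta_i\ge\varepsilon$. Apply Lemma~\ref{lem:patch}(i) to each
$P_Q$, rescaled to the unit cube, with parameters $C\delta_i$ and $Cv_i$. We find
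that
\begin{equation}\label{eq:cover}
\begin{gathered}
\text{the $\varepsilon$-neighborhood of $g(S')$ lies in $n_i$ tame sets,}\\
\text{each of measure $\lessapprox\mu_i$.}
\end{gathered}
\end{equation}
Second, apply Markov's inequality to the difference of the polynomials at two
consecutive levels. Since singular values are Lipschitz in the matrix,
\begin{equation}\label{eq:speed}
|u_{i+1}(x)-u_i(x)/B|\lesssim\delta_i\qquad(x\in S').
\end{equation}

\textbf{Step 2: Fast and slow levels.} Call level $i$ \emph{fast} if
$v_i\ge B^2\delta_i$, and \emph{slow} otherwise. Level $0$ is slow, because
$\delta_0=1$. If $w\le0$, then $v_i=\delta_i$ and every level is slow.

If $i<I$ is slow, then \eqref{eq:basic} and \eqref{eq:speed} give
\begin{equation}\label{eq:slow}
v_i\approx v_{i+1}\approx\delta_i .
\end{equation}
If $i<I$ is fast, then $v_i/2\le u_i\le v_i$ on $S'$, and \eqref{eq:speed} gives
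\begin{equation}\label{eq:fastv}
v_i/(2B)\le v_{i+1}\le2v_i/B .
\end{equation}
If in addition $\delta_i\ge\varepsilon$, every $x\in S'\cap Q$ satisfies
$\dist(P_Q(x),E)\le C\delta_i\le v_i/B$. Lemma~\ref{lem:patch}(ii), applied in
each cube with $h=1/B$, then gives
\begin{equation}\label{eq:fastn}
n_{i+1}\lesssim(\log R)^2B^wn_i .
\end{equation}

\textbf{Step 3: The last slow level.} Fix $i$ with $\delta_i\ge\varepsilon$. Let
$i_*\le i$ be the last slow level up to $i$, and put
\[
r=\delta_{i_*}\in[\delta_i,1],\qquad z=h_i/h_{i_*}\le1,\qquad
G=n_i/n_{i_*}\ge1 .
\]
All levels after $i_*$ up to $i$ are fast. So
\eqref{eq:basic} and \eqref{eq:slow}--\eqref{eq:fastn} give
\begin{equation}\label{eq:four}
n_i\le r^{-\beta}G,\qquad G\lessapprox z^{-w},\qquad v_i\approx rz,\qquad
\delta_i=rz^\kappa G^{-1/q}.
\end{equation}
Informally, the surface hops down to scale $r$, and from then on it does no
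better than a random plane.

The first three relations in \eqref{eq:four} yield
\begin{equation}\label{eq:A}
n_i\mu_i\lessapprox r^{w-\beta}\delta_i^d
\le\max\{\delta_i^d,\ \delta_i^{s-\beta}\}=\delta_i^{F(s)} .
\end{equation}
We also claim that
\begin{equation}\label{eq:B}
\mu_i\lessapprox n_i^{-\Lambda(s)/\beta}.
\end{equation}
If $w\le0$, then $\mu_i=\delta_i^s$ and this follows from \eqref{eq:basic}. If
$w>0$, then $z\lessapprox G^{-1/w}$, and \eqref{eq:four} gives
\[
\mu_i\approx r^sz^{w+d\kappa}G^{-d/q}
\lessapprox r^s\,G^{-(1+d/q+d\kappa/w)}
\le\big(rG^{-1/\beta}\big)^{\Lambda(s)}\le n_i^{-\Lambda(s)/\beta}.
\]
The middle inequality uses $r\le1\le G$ and
$\Lambda(s)=\min\{s,\beta(1+d/q+d\kappa/w)\}$.

\textbf{Step 4: Choosing the level.} For (i), note that
$\delta_I<\varepsilon\le\delta_0$. Take the last $i$ with
$\delta_i\ge\varepsilon$, so that $\delta_i\approx\varepsilon$. By
\eqref{eq:cover} and \eqref{eq:A}, the $\varepsilon$-neighborhood of $g(S')$ has
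measure $\lessapprox\varepsilon^{F(s)}$. Every point of $E$ within $\varepsilon$
of the sheet is within $\varepsilon$ of $g(S)$, so (i) follows.

For (ii), we have $\mu_0\asymp1$ and
$\mu_I\lesssim\delta_I^{\min\{d,s\}}\le N^{-2}$. Moreover
$\mu_{i+1}\approx\mu_i$, by \eqref{eq:basic}, \eqref{eq:slow} and
\eqref{eq:fastv}. So some level has $\mu_i\approx1/N$. By Lemma~\ref{lem:vc},
each tame set in \eqref{eq:cover} then contains $\lessapprox1$ sample points. By
\eqref{eq:B}, there are $n_i\lessapprox N^{\beta/\Lambda(s)}$ such sets. Almost
surely the sample lies in $E$, so its points on the sheet lie in $g(S)$. This
proves (ii).
\end{proof}

We can now finish the main theorems. By Corollary~\ref{cor:sheets}(i) and
Theorem~\ref{thm:slice}(i), every $f$ with $\cC(f)\le\ell$ satisfies
\begin{equation}\label{eq:tube2}
\rho^{(s)}\{\Delta_f\le\varepsilon\}\le\ell^\beta\varepsilon^{F(s)+o(1)} .
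\end{equation}
The right side tends to $0$ for $\varepsilon=\ell^{-\beta/F(s)-\eta}$ and any
fixed $\eta>0$. This gives equality in Theorem~\ref{thm:fit}(b). Likewise,
Theorem~\ref{thm:slice}(ii) gives
$\Mem_N(\ell)\le\ell^\beta N^{\beta/\Lambda(s)+o(1)}$, and hence equality in
Theorem~\ref{thm:mem}(a). The proofs of Theorems~\ref{thm:fit} and
\ref{thm:mem} are complete.

\section{Application: The Regularization Threshold}

Let $\rho$ be a ruled measure or a percolation measure. Theorems~\ref{thm:fit}
and \ref{thm:mem} give explicit exponents $a,\xi>0$ with
\[
J(\ell;\rho)=\ell^{-a+o(1)},\qquad \ell_N=N^{\xi+o(1)} .
\]
Define the \emph{trimmed test error} $\cJ_p^\tau(f;\rho)$ as the least value of
$\int\Delta_f^p\,d\rho'$ over measures $\rho'\le\rho$ of mass $1-\tau$.

\begin{corollary}\label{cor:curve}
Fix $t>0$ with $t\ne\xi$. There is $c>0$ such that, with $\tau=N^{-c}$, the
following hold almost surely for all large $N$.
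\begin{enumerate}[label=(\alph*)]
\item If $t<\xi$, then $J(N^t;\rho_N)=N^{-at+o(1)}$, and every $f$ with
$\cC(f)\le N^t$ satisfies
\begin{equation}\label{eq:gen}
\cJ_p^{2\tau}(f;\rho)\le(1+\tau)^p\,\cJ_p(f;\rho_N).
\end{equation}
If $t>\xi$, then $J(N^t;\rho_N)=0$.
\item Let $f$ minimize $\cJ_p(f;\rho_N)+\lambda\cC(f)$ with
$\lambda=N^{-(1+a)t}$. If $t<\xi$, then \eqref{eq:gen} holds. If $t>\xi$, then
$\cJ_p(f;\rho_N)\le\tau\,\cJ_p^{1/2}(f;\rho)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The fitting constructions of Section~\ref{sec:general} bound $\Delta_f$ on all
of $\supp\rho$. Together with \eqref{eq:tube} or \eqref{eq:tube2}, this gives
\begin{equation}\label{eq:both}
J(\ell;\rho_N)\le\ell^{-a+o(1)},\qquad
\inf_{\cC(f)\le\ell}\cJ_p^{1/2}(f;\rho)\ge\ell^{-a+o(1)} .
\end{equation}

(a) The case $t>\xi$ is the definition of $\ell_N$. Let $t<\xi$.
Theorem~\ref{thm:mem} gives $\Mem_N(N^t)/N\le N^{-\beta(\xi-t)+o(1)}$. For
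semialgebraic $X$, apply Theorem~\ref{thm:over} with $\eta=\tau$ and $c$ small.
It gives
\begin{equation}\label{eq:dom}
\rho\{\Delta_f>(1+\tau)\varepsilon\}-2\tau\le\rho_N\{\Delta_f>\varepsilon\}
\qquad\text{for all }\varepsilon>0 .
\end{equation}

For general $X$, only Step 2 of Section~\ref{sec:over} needs a change. Fix $A$
large and suppose $N^{-A}\le\varepsilon\le\operatorname{diam}\Omega$. Round the
polynomials $P_Q$ and the neighborhood radii to precision a small multiple of
$\tau N^{-A}$. The cubes have side at least $N^{-O(1)}$, so the sets in that step
then come from a fixed family of $N^{O(1)}$ sets. The proof of
Lemma~\ref{lem:vc} applies to this family, and we get the inequality of
Theorem~\ref{thm:over} in this range. At $\varepsilon=N^{-A}$ its right side is
at most $2\tau$, by \eqref{eq:tube} or \eqref{eq:tube2}. So \eqref{eq:dom} also
holds for smaller $\varepsilon$, and it is trivial for larger $\varepsilon$.

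Now obtain $\rho'$ from $\rho$ by removing mass $2\tau$ where $\Delta_f$ is
largest. By \eqref{eq:dom},
$\rho'\{\Delta_f>(1+\tau)\varepsilon\}\le\rho_N\{\Delta_f>\varepsilon\}$.
Integrating against $p\varepsilon^{p-1}d\varepsilon$ proves \eqref{eq:gen}. With
\eqref{eq:both}, this also determines $J(N^t;\rho_N)$.

(b) If $t<\xi$, compare $f$ with the map of budget $N^t$ from \eqref{eq:both}.
This gives $\cC(f)\le N^{t+o(1)}$, and we apply (a) with a slightly larger $t$.
If $t>\xi$, compare $f$ with a map that memorizes the sample. This gives
$\cC(f)\le N^{\xi+o(1)}$ and
\[
\cJ_p(f;\rho_N)\le\lambda N^{\xi+o(1)}=N^{-a\xi-(1+a)(t-\xi)+o(1)} .
\]
On the other hand, $\cJ_p^{1/2}(f;\rho)\ge N^{-a\xi+o(1)}$ by \eqref{eq:both}.
\end{proof}

\section{Conclusion}
A Sobolev budget $\ell$ buys about $\ell^{m/k}$ sheets. We determined how much
of an $s$-dimensional target, and how many of its samples, these sheets can
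capture in the most and the least favorable cases. The two cases differ because
higher derivatives are charged, and the least favorable one changes regime at
the dimensions $n-m+m/k$ for fitting and $\bar s$ for memorizing. For every
target, the number of samples that can be captured exactly also controls
overfitting.

Except in Theorem~\ref{thm:fit}(a), our rates are sharp only at the level of
exponents. We do not know whether the logarithm in Theorem~\ref{thm:over} is
needed, or whether $\ell^{p\beta/d}J(\ell;\rho)$ converges when $\rho$ has a
density. Targets that reach $\partial\Omega$ are not treated here.

\begin{thebibliography}{99}

\bibitem{AGK} A. Adler, O. Gal and S. Karaman, \emph{Agility and target
distribution in the dynamic stochastic traveling salesman problem},
arXiv:2302.00243.

\bibitem{ADHT} E. Arias-Castro, D. Donoho, X. Huo and C. Tovey, \emph{Connect
the dots: how many random points can a regular curve pass through?}, Adv. in
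Appl. Probab. 37 (2005).

\bibitem{BHH} J. Beardwood, J. H. Halton and J. M. Hammersley, \emph{The
shortest path through many points}, Proc. Cambridge Philos. Soc. 55 (1959).

\bibitem{BS} M. Sh. Birman and M. Z. Solomjak, \emph{Piecewise-polynomial
approximations of functions of the classes $W_p^\alpha$}, Mat. Sb. 73 (1967).

\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi, \emph{Theory of
classification: a survey of some recent advances}, ESAIM Probab. Stat. 9 (2005).

\bibitem{BJJKP} Z. Buczolich, E. J\"arvenp\"a\"a, M. J\"arvenp\"a\"a, T. Keleti
and T. P\"oyht\"ari, \emph{Fractal percolation is unrectifiable}, Adv. Math. 390
(2021).

\bibitem{BOS} G. Buttazzo, E. Oudet and E. Stepanov, \emph{Optimal
transportation problems with free Dirichlet regions}, in Variational Methods for
Discontinuous Structures, Birkh\"auser, 2002.

\bibitem{CCKW} N. Chauffert, P. Ciuciu, J. Kahn and P. Weiss, \emph{A projection
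method on measures sets}, Constr. Approx. 45 (2017).

\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures},
Cambridge University Press, 1998.

\bibitem{GL} S. Graf and H. Luschgy, \emph{Foundations of Quantization for
Probability Distributions}, Lecture Notes in Math. 1730, Springer, 2000.

\bibitem{KKLZ} B. K\'egl, A. Krzy\.zak, T. Linder and K. Zeger, \emph{Learning
and design of principal curves}, IEEE Trans. Pattern Anal. Mach. Intell. 22
(2000).

\bibitem{KHK} F. Kobayashi, J. Hayase and Y.-H. Kim, \emph{Monge-Kantorovich
fitting with Sobolev budgets}, arXiv:2409.16541.

\bibitem{Lalley} S. Lalley, \emph{Traveling salesman with a self-similar
itinerary}, Probab. Engrg. Inform. Sci. 4 (1990).

\bibitem{LW} N. Littlestone and M. Warmuth, \emph{Relating data compression and
learnability}, technical report, University of California, Santa Cruz, 1986.

\bibitem{MT} S. Mosconi and P. Tilli, \emph{$\Gamma$-convergence for the
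irrigation problem}, J. Convex Anal. 12 (2005).

\bibitem{Moser} J. Moser, \emph{A rapidly convergent iteration method and
non-linear partial differential equations I}, Ann. Scuola Norm. Sup. Pisa 20
(1966).

\bibitem{SBF} K. Savla, F. Bullo and E. Frazzoli, \emph{Traveling salesperson
problems for a double integrator}, arXiv:cs/0609097.

\bibitem{SS} P. Shmerkin and V. Suomala, \emph{Spatially independent
martingales, intersections, and applications}, Mem. Amer. Math. Soc. 251 (2018).

\bibitem{SMSW} A. Smola, S. Mika, B. Sch\"olkopf and R. Williamson,
\emph{Regularized principal manifolds}, J. Mach. Learn. Res. 1 (2001).

\bibitem{Stein} E. M. Stein, \emph{Singular Integrals and Differentiability
Properties of Functions}, Princeton University Press, 1970.

\bibitem{YC} Y. Yomdin and G. Comte, \emph{Tame Geometry with Application in
Smooth Analysis}, Lecture Notes in Math. 1834, Springer, 2004.

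\end{thebibliography}
\end{document}
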